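\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
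\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\begin{document}

\title{How Many Broadcasts Does Event-Triggered Gossip Need? Near-Tight Bounds for the Cached Update with a Constant Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the event-triggered gossip method of Zhai et al., each node averages its current model with cached copies of its neighbors' models and takes a stochastic gradient step. We determine, up to logarithmic factors, how many broadcasts this update needs when the triggering rule may be chosen freely. We assume a fixed symmetric mixing matrix with positive self-weights, a constant stepsize, smooth sample losses, and bounded noise and heterogeneity. In dimension $d\ge2$, keeping the nonconvex rate $\cO(T^{-1/2})$ over $T$ rounds then takes $\tilde\Theta(\min\{T,\sqrt d\,T^{3/4}\})$ broadcasts in the worst case. The lower bound holds on a quadratic objective for every causal trigger, even one that knows the objective and observes the whole network. The saving is attained by a local trigger that broadcasts models whose noise cancels. The familiar rules fall short: at the same rate, data-independent schedules need $\Omega(T)$ broadcasts already for $d=2$, and nonincreasing norm thresholds skip only an $\cO(T^{-1/6})$ fraction of the broadcasts in the worst case.
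\end{abstract}

\section{Introduction}
This section explains what is missing from the theory of event-triggered gossip. We then review the closest work and summarize our results.

\subsection{Motivation and Challenges}
Decentralized stochastic gradient descent (SGD) attains the centralized rate $\cO(T^{-1/2})$ on smooth nonconvex problems, at the price of one broadcast per node in each of its $T$ rounds~\cite{lian}. Event triggering aims to skip most of these broadcasts. In the method of Zhai et al.~\cite{zhai}, a node broadcasts once its model is at distance $\tau_t$ from the last model it sent. Until then, its neighbors reuse a cached copy. That paper argues that decaying thresholds preserve the rate, and it measures savings of about $70\%$ with a constant threshold. It does not bound the number of broadcasts.

The update in~\cite{zhai} has a notable feature. A node mixes its \emph{fresh} model with \emph{stale} copies of the others. While the network is silent, each model is therefore pulled toward a fixed point, and old gradients are forgotten geometrically. Silence discards gradients, whereas in an average-preserving method it only delays them. As a result, one broadcast carries only a few gradient steps, but the trigger decides which gradients survive. This leads to our question: \emph{how much communication can the best triggering rule save for this update?}

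The difficulty is that a trigger correlates the schedule with the noise. The usual variance calculations no longer apply, and we show that their conclusion is in fact false.

\subsection{Related Work}
Three lines of research bear on this question.

\paragraph*{Event-Triggered Learning}
George and Gurram~\cite{george}, SPARQ-SGD~\cite{sparq}, and EventGraD~\cite{eventgrad} use norm tests on the model drift. EventGraD is closest to~\cite{zhai}, since it also mixes cached models without preserving their average. These works prove convergence when the thresholds are small enough. To our knowledge, none of them bounds how often the test fires, and the saving proved for SPARQ-SGD comes from local steps and compression. With a central server, gradient noise is known to defeat naive tests. The remedies there are growing batches~\cite{csgd} and evaluating one sample at two points~\cite{lasg}. Our trigger borrows the second device.

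\paragraph*{Lower Bounds}
Finding an $\epsilon$-stationary point requires $\Omega(\epsilon^{-4})$ stochastic gradients under a variance bound~\cite{arjevani}; see~\cite{drori} for SGD itself. The distributed bounds of~\cite{woodworth,lu} count rounds under a prescribed communication pattern. They do not count broadcasts made at data-dependent times. Our instance pairs a flat direction with a stiff one, as is common in lower bounds for specific algorithms. Its analysis uses an energy argument in the spirit of controlled mass transport on graphs~\cite{florescu}, together with Spencer's observation that increments orthogonal to the current sum cannot be balanced~\cite{spencer}.

\paragraph*{Online Vector Balancing}
Dwivedi et al.~\cite{dwivedi} showed that the right to reject one of every two samples greatly reduces discrepancy; see~\cite{smirnov} for recent progress on thinning. Alweiss, Liu, and Sawhney~\cite{als} balance vectors with a coin whose bias is linear in an inner product. Our selection rule combines these two ideas, and its covariance bound follows~\cite{als}. GraB~\cite{grab} uses balancing to reorder a finite dataset and speed up SGD. We are not aware of an earlier use of balancing as a communication trigger.

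\subsection{Contributions}
We keep the update of~\cite{zhai}, with a constant stepsize and a fixed mixing matrix, and optimize over the trigger. The results assume positive self-weights, smooth sample losses, and bounded noise and heterogeneity (Assumptions~\ref{as:mix}--\ref{as:noise}).
\begin{itemize}
\item \textit{A lower bound for all causal triggers:} For $d\ge2$, the rate $\cO(T^{-1/2})$ requires $\tilde\Omega(\min\{T,\sqrt d\,T^{3/4}\})$ broadcasts in the worst case. The proof rests on an identity that holds for every schedule. It limits the progress made per broadcast and ties that progress to the noise injected.
\item \textit{A matching trigger:} For $d\le\sqrt T/\log^3T$, a local rule keeps the rate with $\cO(\sqrt{d\log T}\,T^{3/4})$ broadcasts. For larger $d$, full communication is already optimal up to logarithmic factors.
\item \textit{Limits of the familiar rules:} Data-independent schedules and nonincreasing norm thresholds both need $\Omega(T)$ broadcasts to guarantee the rate. In fixed dimension, they lose a factor of almost $T^{1/4}$.
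\end{itemize}
These statements concern this particular update. Methods that use large minibatches, pure local steps, or mixing weights that depend on $T$ are outside their scope.

Section~II defines the model, and Section~III describes the trigger. Section~IV states and discusses the bounds, and Section~V concludes. The proofs are in the appendices.

\textit{Notation:} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-one vector. We write $a_+=\max\{a,0\}$, and $\clip(a)$ is the point of $[-1,1]$ nearest to $a$. Positive constants $c,C$ are absolute, while $c_W,C_W$ depend only on the mixing matrix. All of them may change from line to line, and none depends on $d$. A tilde on $\Omega$ or $\Theta$ hides powers of $\log T$.

\section{System Model}
In this section, we recall the problem and the update of~\cite{zhai}. We then define the classes of triggers to be compared.

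\subsection{Network and Learning Objective}
There are $n\ge2$ nodes on a connected undirected graph. They seek a stationary point of
\[
f(\bx)=\frac1n\sum_{i=1}^nf_i(\bx),\qquad f_i(\bx)=\E_{\xi\sim\mathcal D_i}\,\ell(\bx;\xi),\qquad \bx\in\R^d .
\]
In round $t$, node $i$ holds a model $\bx_{i,t}$, draws $\xi_{i,t}\sim\mathcal D_i$, and computes $\bg_{i,t}=\nabla\ell(\bx_{i,t};\xi_{i,t})$. All samples are independent.

\subsection{Cached Update and Triggering Rules}
Let $S_t$ be the set of nodes that broadcast in round $t$. Starting from $\bx_{i,0}=\hat\bx_{i,-1}=\bx_0$, the caches and models evolve as
\begin{equation}\label{eq:update}
\hat\bx_{i,t}=\begin{cases}\bx_{i,t},&i\in S_t,\\ \hat\bx_{i,t-1},&i\notin S_t,\end{cases}
\qquad
\bx_{i,t+1}=\bW_{ii}\bx_{i,t}+\sum_{j\ne i}\bW_{ij}\hat\bx_{j,t}-\eta\,\bg_{i,t}.
\end{equation}
Here $\bW$ is the mixing matrix and $\eta>0$ is a deterministic constant. We set $w_i=\bW_{ii}$, $\gamma_i=1-w_i$, $\gamma=\min_i\gamma_i$, and $\bar\gamma=\frac1n\sum_i\gamma_i$.

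A trigger is \emph{causal} if $S_t$ is determined by the samples of all nodes before round $t$ and by an independent random seed. It may depend arbitrarily on the problem instance. It is \emph{oblivious} if it ignores the samples, as periodic and independently randomized schedules do. The \emph{threshold rule} of~\cite{zhai} is the causal trigger
\begin{equation}\label{eq:threshold}
S_t=\{i:\|\bx_{i,t}-\hat\bx_{i,t-1}\|\ge\tau_t\}.
\end{equation}
With $\bar\bx_t=\frac1n\sum_i\bx_{i,t}$, we measure accuracy and cost by
\[
\cE_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\bx_t)\|^2,\qquad N_T=\sum_{t=0}^{T-1}|S_t| .
\]
The number of point-to-point transmissions lies between $N_T$ and $(n-1)N_T$.

\section{Proposed Balancing Trigger}
In this section, we motivate and define the new trigger. We then describe its effect on the caches over one sweep of broadcasts.

\subsection{Motivation for Balancing}
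The following heuristic suppresses all constants. Reaching accuracy $\cE_T\le\epsilon^2$ takes about $1/(\eta\epsilon^2)$ broadcasts, so communication can be saved only through a larger stepsize. The models retain the noise of the last $1/\eta$ broadcasts. If these noise vectors are independent, their effect has size $\sqrt\eta$, which forces $\eta\lesssim\epsilon^2$. Well-chosen vectors, however, have partial sums of size about $\sqrt d$. Their effect has size $\eta\sqrt d$, which permits $\eta\approx\epsilon/\sqrt d$. The count then falls from $\epsilon^{-4}$ to $\sqrt d\,\epsilon^{-3}$.

\subsection{Balanced Event-Triggered Gossip}
The trigger has two integer parameters, $B\ge2$ and $H\ge h$, where
\begin{equation}\label{eq:params}
h=\Big\lceil\frac{\log B}{\gamma}\Big\rceil,\qquad J=H+(2n+1)h,\qquad \Lambda=2048\log(2B),\qquad \eta=\frac{\bar\gamma}{40LB}.
\end{equation}
The constants $L$ and $\alpha$ are the smoothness and noise bounds of Section~\ref{sec:assume}. Note that $w_i^h\le1/B$.

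Time is divided into \emph{sweeps} of $J$ rounds, and $B$ consecutive sweeps form a \emph{block}. At the start of a block, node $i$ stores its current model as an anchor $\ba_i$ and resets a residual $\br_i$ to $\mathbf 0$. The update~\eqref{eq:update} runs in every round. A sweep that starts in round $t_0$ has three steps.

\textbf{Step 1: Reference gradient.}
During the first $H$ rounds nobody broadcasts, and each node $i$ computes
\[
\bb_i=\frac1H\sum_{t=t_0}^{t_0+H-1}\nabla\ell(\ba_i;\xi_{i,t}).
\]

\textbf{Step 2: Selection and broadcast.}
Put $t_i=t_0+H+2(i-1)h$ for $i\ge1$. Node $i$ has two candidate broadcast times, $t_i+h$ and $t_i+2h$. It summarizes the samples that a broadcast at time $t$ would carry by
\[
\bv_i(t)=\sum_{s=0}^{h-1}\omega_{i,s}\nabla\ell(\ba_i;\xi_{i,t-1-s}),\qquad \omega_{i,s}=\frac{\gamma_iw_i^s}{1-w_i^h}.
\]
The weights $\omega_{i,s}$ sum to one. The node broadcasts at the first candidate time with probability
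\begin{equation}\label{eq:coin}
\frac12\left(1-\clip\frac{\langle\br_i,\bv_i(t_i+h)-\bb_i\rangle}{\Lambda\alpha^2}\right),
\end{equation}
and otherwise at the second.

\textbf{Step 3: Residual update.}
If $t$ is the chosen time, the node sets $\br_i\leftarrow\br_i+\bv_i(t)-\bb_i$. The last $h$ updates of the sweep all use the new caches.

Each node broadcasts exactly once per sweep and sends only its model. It needs its label, a common round counter, $\cO(d)$ extra memory, and at most one extra gradient evaluation per round. No extra samples are drawn.

\subsection{One-Sweep Update}
Let $\hat\bx_i^k$ be the cache of node $i$ at the start of sweep $k\ge0$. Since the nodes broadcast in order, a sweep resembles a Gauss--Seidel step. We define the effective gradients $\tilde\bg_{i,k}$ by
\begin{equation}\label{eq:gs}
\gamma_i\hat\bx_i^{k+1}=\sum_{j<i}\bW_{ij}\hat\bx_j^{k+1}+\sum_{j>i}\bW_{ij}\hat\bx_j^{k}-\eta\,\tilde\bg_{i,k}.
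\end{equation}
Let $\pi_j=\sum_{i<j}\bW_{ij}$. For symmetric stochastic $\bW$, these weights sum to $n\bar\gamma/2$. Summing~\eqref{eq:gs} over $i$ shows that the weighted average $\bz_k=\frac2{n\bar\gamma}\sum_j\pi_j\hat\bx_j^k$ satisfies
\begin{equation}\label{eq:z}
\bz_{k+1}=\bz_k-\frac{\lambda}{B}\cdot\frac1n\sum_{i=1}^n\tilde\bg_{i,k},\qquad \lambda=\frac1{20L}.
\end{equation}
One block thus acts as a single inexact gradient step with stepsize $\lambda$.

\section{Convergence and Communication Analysis}
In this section, we list the assumptions and state the lower and upper bounds. We then compare three classes of triggers at the rate $\cO(T^{-1/2})$.

\subsection{Assumptions}\label{sec:assume}
\begin{assumption}[Mixing Weights]\label{as:mix}
The matrix $\bW$ is symmetric, nonnegative, and doubly stochastic. Its positive entries are exactly those on the diagonal and on the edges of the graph.
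\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla\ell(\cdot;\xi)$ is $L$-Lipschitz, and $f(\bx_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Bounded Noise and Heterogeneity]\label{as:noise}
For all $\bx$, all $i$, and all $\xi$ in the support of $\mathcal D_i$,
\[
\|\nabla\ell(\bx;\xi)-\nabla f_i(\bx)\|\le\alpha,\qquad \frac1n\sum_{j=1}^n\|\nabla f_j(\bx)-\nabla f(\bx)\|^2\le\beta^2 .
\]
\end{assumption}
Fix $L,\Delta,\alpha>0$ and $\beta\ge0$, and let $\cP_d$ be the class of instances on $\R^d$ that satisfy Assumptions~\ref{as:smooth} and~\ref{as:noise}. These assumptions are stronger than those of~\cite{zhai}, which ask only for smooth $f_i$ and bounded variance. Our lower bounds therefore also hold in the setting of~\cite{zhai} when the self-weights are positive. The upper bound uses the stronger form.

We compare with one known result~\cite[Corollary~2]{lian}, applied after rescaling to $L=\Delta=1$. For all $T$ above a threshold that does not depend on $d$, full communication with a suitable constant stepsize gives
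\begin{equation}\label{eq:full}
\cE_T\le C\sqrt{\frac{L\Delta\alpha^2}{nT}},\qquad N_T=nT .
\end{equation}

\subsection{Lower Bound for Every Trigger}
The first theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:mix} hold, let $d\ge2$, and let $0<\epsilon\le c_W\min\{\alpha,\sqrt{L\Delta}\}$. There is an instance in $\cP_d$, with identical strongly convex quadratics $f_i$, that has the following property. For every $\eta$, every $T$, and every causal trigger with $\cE_T\le\epsilon^2$,
\begin{equation}\label{eq:lower}
\E N_T\ge c_W\,\frac{L\Delta}{\epsilon^2}\min\left\{\frac{\alpha^2}{\epsilon^2},\ \frac\alpha\epsilon\sqrt{1+d_T}\right\},\qquad d_T=\frac{d}{n+\log T}.
\end{equation}
If $d_T\ge C_W$, the factor $c_W$ in~\eqref{eq:lower} can be replaced by $c\gamma^2$. If the trigger is oblivious, then $\E N_T\ge c\gamma^2L\Delta\alpha^2/\epsilon^4$ for every $d\ge2$.
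\end{theorem}

By~\eqref{eq:full}, full communication uses at most $CL\Delta\alpha^2/\epsilon^4$ broadcasts for small $\epsilon$. Hence, for small $\epsilon$ and $d_T\ge\alpha^2/\epsilon^2$, no trigger improves the worst-case count by more than a factor $C/\gamma^2$. If all self-weights are at most $1/2$, this factor is an absolute constant, whatever the graph.

\subsection{Ergodic Convergence Result}
The second theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:mix}--\ref{as:noise}, let $B\ge C_W$, $H\ge h$, and $T\ge BJ$. The balancing trigger with the parameters~\eqref{eq:params} makes $N_T\le n\lceil T/J\rceil$ broadcasts, and
\begin{equation}\label{eq:upper}
\cE_T\le C\left(\frac{L\Delta\,BJ}{T}+\frac{\alpha^2}{nBH}+\frac{\alpha^2d\log(2B)}{B^2}\right)+\frac{C_W(\alpha+\beta)^2}{B^2}.
\end{equation}
\end{theorem}

The first two terms are those of SGD with minibatches of size $nBH$, although each broadcast carries only a few samples. The third is the cost of imitating such a minibatch with $B$ selected broadcasts per node. Up to the logarithm it decays as $B^{-2}$, whereas an average of $B$ independent samples has variance of order $B^{-1}$.

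The linear speedup in $n$ is retained. For fixed $d$ and large $T$, take $B=\lceil T^{1/4}\log T\rceil$ and $H=\lceil\alpha\sqrt{T/(nL\Delta)}/B\rceil$. Then~\eqref{eq:upper} gives the accuracy in~\eqref{eq:full} with $\cO(T^{3/4}\log T)$ broadcasts.

\subsection{Triggering Rule Discussion}
We now fix $\bW,L,\Delta,\alpha,\beta$ and a sufficiently large constant $K$, and require
\begin{equation}\label{eq:rate}
\cE_T\le K/\sqrt T\quad\text{on every instance in }\cP_d .
\end{equation}
Implied constants in this subsection may depend on the fixed quantities, but not on $d$ or $T$.

\textbf{Case A (arbitrary causal triggers).}
Let $N^\star(T,d)$ be the infimum of $\sup_{\cP_d}\E N_T$ over all stepsizes and causal triggers that satisfy~\eqref{eq:rate}.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{as:mix}, for all large $T$ and all $d\ge2$,
\[
\Omega\Big(\min\Big\{T,\ \sqrt{1+d/\log T}\;T^{3/4}\Big\}\Big)\le N^\star(T,d)\le\cO\Big(\min\Big\{T,\ \sqrt d\,T^{3/4}\log^{3/2}T\Big\}\Big).
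\]
If $d\le\sqrt T/\log^3T$, then $N^\star(T,d)=\cO(\sqrt{d\log T}\,T^{3/4})$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $\epsilon^2=K/\sqrt T$. If $d\le\sqrt T/\log^3T$, take $B=\lceil\sqrt{d\log T}\,T^{1/4}\rceil$ and $H=\max\{h,\lceil\sqrt T/B\rceil\}$. Then $B\le2\sqrt T/\log T$ and $h=\cO(\log T)$, so $H$ and $J$ are both of order $\sqrt T/B$. Every term of~\eqref{eq:upper} is $\cO(T^{-1/2})$, and $N_T=\cO(B\sqrt T)$. For larger $d$, use~\eqref{eq:full} and $T\le\sqrt d\,T^{3/4}\log^{3/2}T$. In both cases $N_T\le nT$.
\end{proof}

\textbf{Case B (oblivious schedules).}
Theorem~\ref{thm:lower} gives $\E N_T=\Omega(T)$ already for $d=2$. In fixed dimension, data-dependent triggering is thus polynomially better than every schedule that ignores the data.

\textbf{Case C (nonincreasing thresholds).}
The zero, constant, and decaying thresholds studied in~\cite{zhai} are all nonincreasing. For such sequences the worst-case saving tends to zero, as proved in Appendix~\ref{app:threshold}.

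\begin{theorem}\label{thm:threshold}
Let Assumption~\ref{as:mix} hold, let $d\ge1$ and $G_0=\min\{\alpha,\sqrt{L\Delta}\}$, and let $0<\epsilon\le c_WG_0$. Fix $\eta$, $T$, and a nonincreasing sequence $\tau_t\ge0$. If the rule~\eqref{eq:threshold} gives $\cE_T\le\epsilon^2$ on every instance in $\cP_d$, then on some instance
\[
\E N_T\ge\Big(1-\frac5\gamma\,(\epsilon/G_0)^{2/3}\Big)\,nT .
\]
\end{theorem}

Under~\eqref{eq:rate}, the skipped fraction is $\cO(T^{-1/6})$. This is an asymptotic worst-case statement, and it does not conflict with the savings measured over $150$ rounds in~\cite{zhai}.

The proof also shows that \cite[Theorem~1]{zhai} needs a correction. Fix $0<G\le G_0$ and take $\tau_t\equiv2\eta G/\gamma$. On the noiseless instance of Appendix~\ref{app:threshold}, no node ever broadcasts, and $\cE_T\ge G^2/4$ for all $T$ and all small $\eta$. The printed bound, in contrast, tends to zero as $\eta\to0$ and $\eta T\to\infty$. Its last term has order $\tau_t^2/\eta$, while the final inequality in its proof yields order $\tau_t^2/\eta^2$. None of our results uses that theorem.

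\section{Conclusions}
Under Assumptions~\ref{as:mix}--\ref{as:noise}, the cached gossip update with a constant stepsize on a fixed network needs $\tilde\Theta(\min\{T,\sqrt d\,T^{3/4}\})$ broadcasts to guarantee the rate $\cO(T^{-1/2})$ in dimension $d\ge2$. Triggering yields a polynomial saving exactly when $d$ is polynomially smaller than $\sqrt T$. A test on the direction of the noise attains this saving, and nonincreasing norm thresholds do not. We have not closed the logarithmic gap, treated varying stepsizes, or determined the dependence on $d$ under a variance bound alone. The constants in the trigger are chosen for the proof, and we have not tested it experimentally.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\rho>0$ be the second smallest eigenvalue of $\bI-\bW$, and put $P_*=2n(1/\rho+1/\gamma)$.

\textbf{Step 1: The instance.}
Write $\bx=(u,\by)\in\R\times\R^{d-1}$. Every node uses
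\[
\ell(\bx;\bxi)=\frac\mu2u^2+\frac L2\|\by\|^2+\langle\bxi,\by\rangle,\qquad \mu=\frac{32\epsilon^2}{\Delta}\le L,
\]
with $\bxi$ uniform on the sphere of radius $\alpha$. The initial point is $(u_0,\mathbf 0)$ with $u_0=\Delta/(4\epsilon)$. Its optimality gap is $\Delta$, and its gradient has norm $\mu u_0=8\epsilon$.

Assume $\cE_T\le\epsilon^2$, so that $T\ge64$. For $s\ge1$, causality implies that $\bar\by_s$ is the sum of $-\frac\eta n\sum_i\bxi_{i,s-1}$ and an independent vector. Hence $\E\|\bar\by_s\|^2\ge\eta^2\alpha^2/n$, and
\begin{equation}\label{eq:eta0}
\eta L\le\sqrt{2n}\,\epsilon/\alpha .
\end{equation}
By the choice of $c_W$, we may thus assume $\eta L\le\min\{\min_iw_i,\ \gamma/6,\ 1/(4P_*)\}$.

Fix $t\in\{1,\dots,T-1\}$ with $\E\|\nabla f(\bar\bx_t)\|^2\le\epsilon^2$. The event $\mathcal A=\{\|\nabla f(\bar\bx_t)\|\le4\epsilon\}$ has probability at least $15/16$.

\textbf{Step 2: Backward weights.}
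Steps 2--5 hold for every realization of the schedule. Let $\mathbf D=\operatorname{diag}(w_i)$ and $\mathbf A=\bW-\mathbf D$, and let $\mathbf S_s$ be the diagonal indicator matrix of $S_s$. For $0<\kappa\le\min_iw_i$, set $\bp_t=\mathbf 1/n$ and $\bq_t=\mathbf 0$, and for $s=t-1,\dots,0$ set
\begin{equation}\label{eq:adj}
\bp_s=(\mathbf D-\kappa\bI)\bp_{s+1}+\mathbf S_s(\mathbf A\bp_{s+1}+\bq_{s+1}),\qquad
\bq_s=(\bI-\mathbf S_s)(\mathbf A\bp_{s+1}+\bq_{s+1}).
\end{equation}
All entries are nonnegative and nonincreasing in $\kappa$. Define
\[
\bmm_s=\bp_s+\bq_s,\qquad M_s=\mathbf 1^\top\bmm_s,\qquad P_s=\sum_{r=s+1}^t\|\bp_r\|_1,\qquad Q_s=\sum_{r=s+1}^t\|\bp_r\|^2 .
\]
Adding the two equations in~\eqref{eq:adj} gives
\begin{equation}\label{eq:mass}
\bmm_s=\bmm_{s+1}-\big((1+\kappa)\bI-\bW\big)\bp_{s+1},\qquad M_s=1-\kappa P_s .
\end{equation}

These weights express $\bar\bx_t$ through earlier states. For $\kappa=\eta L$, put $\mathbf Y_s=\sum_i(p_{i,s}\by_{i,s}+q_{i,s}\hat\by_{i,s-1})$. Substituting~\eqref{eq:update} yields
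\begin{equation}\label{eq:Y}
\mathbf Y_0=\mathbf 0,\qquad \mathbf Y_{s+1}=\mathbf Y_s-\eta\sum_ip_{i,s+1}\bxi_{i,s},\qquad \mathbf Y_t=\bar\by_t .
\end{equation}
For $\kappa=\eta\mu$, the same computation in the noiseless coordinate yields $\bar u_t=M_0u_0$.

\textbf{Step 3: An identity for every schedule.}
Let $V(\bmm)=\bmm^\top((1+\kappa)\bI-\bW)^{-1}\bmm$, so that $V(\bmm_t)=1/(n\kappa)$. By~\eqref{eq:mass},
\[
V(\bmm_r)-V(\bmm_{r-1})=2\bp_r^\top\bmm_r-\bp_r^\top\big((1+\kappa)\bI-\bW\big)\bp_r .
\]
Summing over $r$, we obtain
\begin{equation}\label{eq:identity}
\Phi_s:=\sum_{r=s+1}^t\Big[\bp_r^\top\big((1-\kappa)\bI+\bW\big)\bp_r+2\bp_r^\top\bq_r\Big]=\frac1{n\kappa}-V(\bmm_s).
\end{equation}
The component of $\bmm_s$ along $\mathbf 1$ contributes $M_s^2/(n\kappa)$ to $V(\bmm_s)$. The orthogonal component contributes between $0$ and $1/\rho$, because $\|\bmm_s\|\le M_s\le1$. Therefore
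\begin{equation}\label{eq:sandwich}
\frac{1-M_s^2}{n\kappa}-\frac1\rho\le\Phi_s\le\frac{1-M_s^2}{n\kappa}.
\end{equation}

For each node $i$, cut $\{s+1,\dots,t\}$ after every index $r<t$ with $i\in S_r$, and call the pieces \emph{runs}. Let $\theta_i=w_i-\kappa\in[0,1-\gamma]$. On a run $\{a+1,\dots,b\}$, \eqref{eq:adj} gives
\begin{equation}\label{eq:run}
p_{i,r}=\theta_i^{\,b-r}p_{i,b},\qquad q_{i,r}\le q_{i,a+1}\le m_{i,a}.
\end{equation}
Moreover, $m_{i,a}=p_{i,a}$ if $a>s$, since then $i\in S_a$.

\textbf{Step 4: Progress requires broadcasts.}
Take $s=0$. There are at most $N_T+n$ runs in total. Summing geometric series shows that each run satisfies
\[
\Big(\sum_rp_{i,r}\Big)^2\le\frac{1+\theta_i}{1-\theta_i}\sum_rp_{i,r}^2\le\frac1\gamma\sum_r(1+\theta_i)p_{i,r}^2 .
\]
By nonnegativity, the right-hand sides add up to at most $\Phi_0/\gamma$. The Cauchy--Schwarz inequality gives $P_0^2\le(N_T+n)\Phi_0/\gamma$. With~\eqref{eq:mass} and~\eqref{eq:sandwich}, this becomes
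\begin{equation}\label{eq:speed}
N_T+n\ge\frac{n\gamma}{\kappa}\cdot\frac{1-M_0}{1+M_0}.
\end{equation}

\textbf{Step 5: Progress injects noise.}
By~\eqref{eq:run}, a run contributes at most $2m_{i,a}p_{i,b}/\gamma\le(m_{i,a}^2+p_{i,b}^2)/\gamma$ to $2\sum_r\bp_r^\top\bq_r$. Over all runs, the terms $p_{i,b}^2$ sum to at most $Q_s$, and the terms $m_{i,a}^2$ sum to at most $Q_s+1$. Thus
\[
\Phi_s\le2Q_s+(2Q_s+1)/\gamma\le(4Q_s+1)/\gamma .
\]
Since $1-M_s^2\ge\kappa P_s$, \eqref{eq:sandwich} also gives $\Phi_s\ge P_s/n-1/\rho$. Hence
\begin{equation}\label{eq:fluct}
Q_s\ge\frac{\gamma P_s}{8n}\qquad\text{whenever }P_s\ge P_* .
\end{equation}

\textbf{Step 6: The flat direction.}
On $\mathcal A$ we have $\mu\bar u_t\le4\epsilon$, so $M_0\le1/2$ for $\kappa=\eta\mu$. Then~\eqref{eq:speed} and $\eta\mu\le\gamma/6$ give $N_T\ge n\gamma/(6\eta\mu)$. Therefore
\begin{equation}\label{eq:count}
\E N_T\ge\frac{c\,n\gamma\Delta}{\eta\epsilon^2}.
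\end{equation}
With~\eqref{eq:eta0}, this gives $\E N_T\ge c\gamma L\Delta\alpha/\epsilon^3$, which proves~\eqref{eq:lower} when $d_T<C_W$.

From now on take $\kappa=\eta L\ge\eta\mu$. By monotonicity in $\kappa$, we still have $M_0\le1/2$ on $\mathcal A$. That is,
\begin{equation}\label{eq:P0}
P_0\ge\frac1{2\eta L}\ge2P_*\qquad\text{on }\mathcal A .
\end{equation}

\textbf{Step 7: Oblivious triggers.}
In this case the weights are independent of the noise. Equations~\eqref{eq:Y}, \eqref{eq:fluct}, and~\eqref{eq:P0} give
\[
\epsilon^2\ge L^2\E\|\bar\by_t\|^2=L^2\eta^2\alpha^2\,\E Q_0\ge c\gamma\eta L\alpha^2/n .
\]
Inserting this bound on $\eta$ into~\eqref{eq:count} proves the last claim of the theorem.

\textbf{Step 8: Causal triggers.}
Let $\mathcal V_{i,s}$ be the span of all $\by_{j,s}$, all $\hat\by_{j,s-1}$, and the $\bxi_{j,s}$ with $j\ne i$. It has dimension at most $3n$ and, by causality, is independent of $\bxi_{i,s}$. Given this subspace, the norm of the projection of $\bxi_{i,s}$ onto it is a $1$-Lipschitz function with mean at most $\alpha\sqrt{3n/(d-1)}$. By concentration on the sphere~\cite[Theorem~5.1.4]{vershynin}, it exceeds its mean by $a\alpha$ with probability at most $2e^{-c(d-1)a^2}$.

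A union bound over all $i$ and $s<T$ shows that, with probability at least $1/2$, all these projections have norm at most $\chi\alpha$, where $\chi=C/\sqrt{d_T}$. Fix an outcome in $\mathcal A$ on which this holds. For $d_T\ge C_W$, we have $\chi\le1/(2n)$ and $\gamma/(128n\chi^2)\ge2P_*$.

The weights in $\mathbf Y_s$ depend on the future schedule, but $\mathbf Y_s$ lies in $\mathcal V_{i,s}$ whatever they are. Hence
\[
|\langle\bxi_{i,s},\mathbf Y_s\rangle|\le\chi\alpha\|\mathbf Y_s\|,\qquad |\langle\bxi_{i,s},\bxi_{j,s}\rangle|\le\chi\alpha^2\quad(i\ne j).
\]
Since $\chi\|\bp\|_1^2\le\|\bp\|^2/2$ for $\bp\in\R^n$, \eqref{eq:Y} implies
\begin{align}
\|\mathbf Y_{r+1}\|&\ge\|\mathbf Y_r\|-\eta\chi\alpha\|\bp_{r+1}\|_1,\label{eq:Y1}\\
\|\mathbf Y_{r+1}\|^2&\ge\|\mathbf Y_r\|^2-2\eta\chi\alpha\|\bp_{r+1}\|_1\|\mathbf Y_r\|+\tfrac12\eta^2\alpha^2\|\bp_{r+1}\|^2.\label{eq:Y2}
\end{align}
Fix $s$ and put $b=\eta\chi\alpha P_s$. By~\eqref{eq:Y1}, $\|\mathbf Y_r\|\le\|\mathbf Y_t\|+b$ for $s\le r\le t$. Summing~\eqref{eq:Y2} over $s\le r<t$ then gives
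\[
\tfrac12\eta^2\alpha^2Q_s\le\|\mathbf Y_t\|^2+2b(\|\mathbf Y_t\|+b)\le2(\|\mathbf Y_t\|+b)^2 .
\]
Thus, for every $s$,
\begin{equation}\label{eq:window}
\|\bar\by_t\|\ge\eta\alpha\Big(\tfrac12\sqrt{Q_s}-\chi P_s\Big).
\end{equation}

Let $\bar P=\min\{1/(2\eta L),\ \gamma/(128n\chi^2)\}\ge2P_*$. As $s$ decreases from $t$ to $0$, $P_s$ rises from $0$ to at least $\bar P$ in steps of at most one. We may therefore choose $s$ with $\bar P/2\le P_s\le\bar P$. For this $s$, \eqref{eq:fluct} gives $\frac12\sqrt{Q_s}\ge2\sqrt{\gamma P_s/(128n)}$, while $\chi P_s\le\sqrt{\gamma P_s/(128n)}$. By~\eqref{eq:window},
\[
\frac{4\epsilon}L\ge\|\bar\by_t\|\ge\frac{\eta\alpha}{16}\sqrt{\frac{\gamma\bar P}{n}} .
\]
Considering the two possible values of $\bar P$, we obtain the deterministic bound
\[
\frac1\eta\ge\frac{c\gamma L}{n}\min\Big\{\frac{\alpha^2}{\epsilon^2},\ \frac\alpha\epsilon\sqrt{d_T}\Big\}.
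\]
Inserting it into~\eqref{eq:count} proves~\eqref{eq:lower} for $d_T\ge C_W$, with the factor $c\gamma^2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The bound on $N_T$ holds by construction. Let $R_k$ be the largest distance from $\bz_k$ of any model or cache during sweep $k$, including the states at both ends of the sweep. Put
\[
\sigma=\alpha+\sqrt n\,\beta,\qquad \sigma_k=\sigma+\|\nabla f(\bz_k)\| .
\]
Every stochastic gradient $\bg_{i,t}$ in sweep $k$ has norm at most $\sigma_k+LR_k$.

\textbf{Step 1: Effective gradients.}
Suppose that node $i$ broadcasts in round $t$ of sweep $k$. During the preceding $h$ rounds, the other caches equal $\hat\bx_j^{k+1}$ for $j<i$ and $\hat\bx_j^k$ for $j>i$. Let $\mathbf c_i$ be their average with weights $\bW_{ij}/\gamma_i$. Unrolling~\eqref{eq:update} gives
\begin{equation}\label{eq:unroll}
\bx_{i,t}-\mathbf c_i=w_i^h(\bx_{i,t-h}-\mathbf c_i)-\eta\sum_{s=0}^{h-1}w_i^s\bg_{i,t-1-s}.
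\end{equation}
By~\eqref{eq:gs}, $\tilde\bg_{i,k}=\gamma_i(\mathbf c_i-\bx_{i,t})/\eta$. Using $w_i^h\le1/B$ and $1/(B\eta)=40L/\bar\gamma$, we get
\begin{equation}\label{eq:eff}
\Big\|\tilde\bg_{i,k}-\sum_{s=0}^{h-1}\omega_{i,s}\bg_{i,t-1-s}\Big\|\le\frac{\sigma_k+LR_k}{B}+\frac{2R_k}{B\eta}\le\frac{\sigma_k}B+C_WLR_k .
\end{equation}

\textbf{Step 2: Consensus error.}
We claim that, for $B\ge C_W$ and every outcome,
\begin{equation}\label{eq:R}
LR_k\le C_W\sigma_k/B\qquad\text{for all }k .
\end{equation}
Put $F_k=\eta(\sigma_k+LR_k)$ and $E_k=(\sum_{i<j}\bW_{ij}\|\hat\bx_i^k-\hat\bx_j^k\|^2)^{1/2}$. By connectivity, the caches $\hat\bx_i^k$ have diameter at most $C_WE_k$.

Without the gradient terms, \eqref{eq:gs} minimizes $E_k^2$ over one node at a time. This strictly decreases $E_k$ unless all caches agree. The map is linear, commutes with translations, and acts separately on each coordinate. By compactness, it contracts $E_k$ by a factor $\theta\in[1/2,1)$ that depends only on $\bW$. Since $\eta\|\tilde\bg_{i,k}\|\le C_WF_k$ by~\eqref{eq:eff},
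\[
E_0=0,\qquad E_{k+1}\le\theta E_k+C_WF_k .
\]

Now unroll the last $h$ rounds of sweep $k-1$ as in~\eqref{eq:unroll}. Every model ends within $F_{k-1}/\gamma+2R_{k-1}/B\le C_WF_{k-1}$ of the convex hull of the caches, and this hull contains $\bz_k$. During sweep $k$, a model is a convex combination of its initial value and the caches used so far, plus a vector of norm at most $F_k/\gamma$. The caches change only $n$ times. With $F_{-1}=0$, it follows that
\[
R_k\le C_W(E_k+F_{k-1})+(n+1)F_k/\gamma\le C_1U_k,\qquad U_k=\sum_{j=0}^k\theta^{k-j}F_j,
\]
where $C_1$ depends only on $\bW$. Setting $U_{-1}=0$ and using $\|\bz_k-\bz_{k-1}\|\le R_{k-1}$ for $k\ge1$, we have
\[
U_k\le\theta U_{k-1}+\eta\sigma_k+C_1\eta LU_k,\qquad \sigma_{k-1}\le\sigma_k+C_1LU_{k-1}.
\]
Let $C_2=2/(1-\theta)$. If $k=0$ or $U_{k-1}\le C_2\eta\sigma_{k-1}$, these inequalities give
\[
U_k\le\frac{1+\theta C_2/(1-C_1C_2\eta L)}{1-C_1\eta L}\,\eta\sigma_k\le C_2\eta\sigma_k .
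\]
The last step holds for $B\ge C_W$, because $\eta L\le1/(40B)$ and $1+\theta C_2=C_2-1$. Induction proves~\eqref{eq:R}.

\textbf{Step 3: Selected noise in one block.}
Condition on the history before a block, and renumber its sweeps as $0,\dots,B-1$. Write $\|\cdot\|_{L^2}$ for the conditional root mean square. Let $\bv^*_{i,k}$ be the chosen candidate and $\bb_{i,k}$ the reference gradient of node $i$ in sweep $k$.

The anchor $\ba_i$ is now fixed. The two candidates and the reference gradient use disjoint samples, have mean $\nabla f_i(\ba_i)$, and lie within $\alpha$ of it. Their covariances are $\sum_s\omega_{i,s}^2$ and $1/H$ times that of one sample, and $\sum_s\omega_{i,s}^2\ge1/h\ge1/H$. Hence Lemma~\ref{lem:balance} of Appendix~\ref{app:lemma} applies to the residual $\br_{i,k}$ after $k$ sweeps. By construction,
\[
\sum_{j<k}\big(\bv^*_{i,j}-\nabla f_i(\ba_i)\big)=\br_{i,k}+\sum_{j<k}\big(\bb_{i,j}-\nabla f_i(\ba_i)\big).
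\]
The $\bb_{i,j}$ are independent, so for all $k\le B$,
\begin{equation}\label{eq:noise}
\Big\|\frac1n\sum_i\sum_{j<k}\big(\bv^*_{i,j}-\nabla f_i(\ba_i)\big)\Big\|_{L^2}\le\alpha\sqrt{17\Lambda d}+\alpha\sqrt{\frac B{nH}} .
\end{equation}

\textbf{Step 4: Displacement in one block.}
Let $\bg=\nabla f(\bz_0)$ and $\delta_k=\|\bz_k-\bz_0\|$, so that $\sigma_k\le\sigma_0+L\delta_k$. Every model in sweep $k$ is within $R_k+\delta_k+R_0$ of its anchor, and every anchor is within $R_0$ of $\bz_0$. Smoothness of the sample losses, \eqref{eq:eff}, and~\eqref{eq:R} therefore give
\begin{equation}\label{eq:err}
\Big\|\frac1n\sum_i\tilde\bg_{i,k}-\bg-\frac1n\sum_i\big(\bv^*_{i,k}-\nabla f_i(\ba_i)\big)\Big\|\le2L\delta_k+\nu\sigma_0,\qquad LR_k\le\nu\sigma_k,
\end{equation}
where $\nu=C_W/B$, which is at most $1/20$ for large $B$. Define
\[
\epsilon_1=\frac{\alpha\sqrt{17\Lambda d}}B+\frac{\alpha}{\sqrt{nBH}}+\nu\sigma,\qquad \delta=\max_{k\le B}\|\delta_k\|_{L^2}.
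\]
The quantity $\delta$ is finite because the noise is bounded. By~\eqref{eq:z}, \eqref{eq:noise}, and~\eqref{eq:err},
\[
\Big\|\bz_k-\bz_0+\frac{\lambda k}B\bg\Big\|_{L^2}\le\lambda\Big(\epsilon_1+\frac{\|\bg\|}{20}+2L\delta\Big),\qquad k\le B .
\]
Since $2\lambda L=1/10$, this implies $2L\delta\le\frac19(\epsilon_1+\frac{21}{20}\|\bg\|)$. Taking $k=B$, we conclude that
\begin{equation}\label{eq:step}
\bz_B=\bz_0-\lambda(\bg+\be),\qquad \|\be\|_{L^2}\le\tfrac{10}9\epsilon_1+\tfrac16\|\bg\| .
\end{equation}
For a round $t$ in sweep $k$, we also have $\|\nabla f(\bar\bx_t)\|\le\|\bg\|+L\delta_k+LR_k\le\|\bg\|+2L\delta_k+\nu\sigma_0$. Hence
\begin{equation}\label{eq:inblock}
\|\nabla f(\bar\bx_t)\|_{L^2}\le2(\|\bg\|+\epsilon_1).
\end{equation}

\textbf{Step 5: Descent and telescoping.}
Smoothness and $\lambda\le1/L$ give $f(\bz_B)\le f(\bz_0)-\frac\lambda2\|\bg\|^2+\frac\lambda2\|\be\|^2$. By~\eqref{eq:step}, the conditional expectation satisfies
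\[
\E f(\bz_B)\le f(\bz_0)-\tfrac\lambda3\|\bg\|^2+\tfrac{3\lambda}2\epsilon_1^2 .
\]
The first $T$ rounds are covered by $m=\lceil T/(BJ)\rceil\le2T/(BJ)$ blocks, the last of which we complete for the analysis. Summing over these blocks shows that the values $\E\|\bg\|^2$ add up to at most $60L\Delta+\frac92m\epsilon_1^2$. With~\eqref{eq:inblock}, this yields $\cE_T\le C(L\Delta BJ/T+\epsilon_1^2)$, which implies~\eqref{eq:upper}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
\textbf{Step 1: Two instances.}
Both instances start at the origin, are the same at all nodes, and depend only on the first coordinate $u$. Put $G=\epsilon^{2/3}G_0^{1/3}$, so that $2\epsilon<G\le G_0$.
\begin{itemize}
\item The \emph{noiseless} instance is $\ell=\frac\mu2u^2-Gu$ with $\mu=G^2/(2\Delta)\le L$.
\item The \emph{noisy} instance is $\ell=\frac L2u^2+\xi u$ with $\xi$ uniform on $[-\alpha,\alpha]$.
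\end{itemize}
The first forces $T\ge2$. As in~\eqref{eq:eta0}, the second then forces $\eta L\le\sqrt{6n}\,\epsilon/\alpha\le\min\{\min_iw_i,\gamma/2\}$.

\textbf{Step 2: Large thresholds freeze the network.}
The rounds $t<T$ with $\tau_t>\eta G/\gamma$ form an initial segment, say of length $t_0$. On the noiseless instance, as long as nobody has broadcast,
\[
u_{i,t+1}=(w_i-\eta\mu)u_{i,t}+\eta G\in[0,\eta G/\gamma].
\]
By induction, nobody broadcasts before round $t_0$. Hence $\|\nabla f(\bar\bx_t)\|\ge G(1-\eta\mu/\gamma)\ge G/2$ for $t\le t_0$. Since $\cE_T\le\epsilon^2<G^2/4$, we obtain $t_0+1\le4T\epsilon^2/G^2$.

\textbf{Step 3: Small thresholds almost always fire.}
Consider the noisy instance and a round $t_0<t<T$. The drift $u_{i,t}-\hat u_{i,t-1}$ is the sum of $-\eta\xi_{i,t-1}$ and an independent variable. Node $i$ is therefore silent with probability at most $\tau_t/(\eta\alpha)\le G/(\gamma\alpha)$. The expected fraction of skipped broadcasts is at most
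\[
\frac{4\epsilon^2}{G^2}+\frac G{\gamma\alpha}\le\Big(4+\frac1\gamma\Big)\Big(\frac\epsilon{G_0}\Big)^{2/3},
\]
which proves the theorem.\hfill$\square$

\section{A Balancing Lemma}\label{app:lemma}
The following lemma adapts the self-balancing walk of~\cite{als} to the two-thinning model of~\cite{dwivedi}, with a mean that is unknown to the selector.

\begin{lemma}\label{lem:balance}
Let $(\bv_k,\bv_k',\bb_k)$, $1\le k\le B$, be i.i.d.\ triples of independent vectors in $\R^d$. Suppose that the three vectors have a common mean and lie within $\alpha$ of it. Suppose also that $\bv_k$ and $\bv_k'$ have covariance $\bSig$, and that $\operatorname{Cov}(\bb_k)\preceq\bSig$. Put $\bu_k=\bv_k-\bb_k$, $\bu_k'=\bv_k'-\bb_k$, $\Lambda=2048\log(2B)$, and $\br_0=\mathbf 0$. Let $\br_k=\br_{k-1}+\bu_k$ with probability
\[
\frac12\Big(1-\clip\frac{\langle\br_{k-1},\bu_k\rangle}{\Lambda\alpha^2}\Big),
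\]
and let $\br_k=\br_{k-1}+\bu_k'$ otherwise. Then $\E\|\br_k\|^2\le17\Lambda d\alpha^2$ for all $k\le B$.
\end{lemma}

\begin{proof}
By scaling, take $\alpha=1$, so that $\|\bu_k\|,\|\bu_k'\|\le2$. Symbols without an index denote a fresh copy of the triple. Given $\br_{k-1}=\br$, the increment has mean
\[
-\tfrac12\E\big[\clip(\langle\br,\bu\rangle/\Lambda)(\bv-\bv')\big].
\]
By independence, $\E[(\bv-\bv')\bu^\top]=\bSig$. We can therefore write
\begin{equation}\label{eq:rrec}
\br_k=\bM\br_{k-1}+\be(\br_{k-1})+\bzeta_k,\qquad \bM=\bI-\frac{\bSig}{2\Lambda},\qquad \|\be(\br)\|\le\E\Big(\frac{|\langle\br,\bu\rangle|}\Lambda-1\Big)_+ .
\end{equation}
Here $\be$ is the error due to clipping, and the $\bzeta_k$ are martingale differences with $\|\bzeta_k\|\le4$. Their conditional covariance is at most $\E[\bu\bu^\top+\bu'\bu'^\top]\preceq4\bSig$. Diagonalizing $\bSig$ shows that $\mathbf 0\preceq\bM\preceq\bI$ and $\sum_{j\ge0}\bM^j\bSig\bM^j\preceq2\Lambda\bI$. Consequently,
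\[
\tilde\br_k=\sum_{j=1}^k\bM^{k-j}\bzeta_j\qquad\text{satisfies}\qquad \E\|\tilde\br_k\|^2\le8\Lambda d .
\]

It remains to control the clipping. Fix a vector $\ba$ with $\|\ba\|\le2$. Applying $e^x\le1+x+x^2$ for $|x|\le1$ to each increment in turn gives
\[
\E\exp\big(\pm\langle\tilde\br_k,\ba\rangle/128\big)\le\exp\big(8\Lambda\|\ba\|^2/128^2\big)\le e^{\Lambda/512}.
\]
Let $\psi(\br)=\E(|\langle\br,\bu\rangle|/\Lambda-\frac12)_+$. Since $x_+\le\frac{128}\Lambda e^{\Lambda x/128}$, Fubini's theorem yields
\[
\E\psi(\tilde\br_k)\le\frac{256}\Lambda e^{\Lambda/512-\Lambda/256}\le(2B)^{-4}.
\]
By Markov's inequality and a union bound, $\psi(\tilde\br_k)\le1/B$ for all $k\le B$, except on an event of probability at most $1/(16B^2)$.

Outside this event, we claim that $\|\br_k-\tilde\br_k\|\le k/B$. If this holds for $k-1$, then $|\langle\br_{k-1}-\tilde\br_{k-1},\bu\rangle|/\Lambda\le\frac12$. Hence $\|\be(\br_{k-1})\|\le\psi(\tilde\br_{k-1})\le1/B$, and~\eqref{eq:rrec} gives the claim for $k$. On the exceptional event, we use $\|\br_k\|\le2B$. Altogether,
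\[
\E\|\br_k\|^2\le16\Lambda d+2+\tfrac14\le17\Lambda d .\qedhere
\]
\end{proof}

\end{document}
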